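\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\Z{\mathbb Z}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\Om{\Omega}\def\La{\Lambda}\def\eps{\varepsilon}
\def\mS{\mathcal S}\def\mE{\mathcal E}\def\mA{\mathcal A}\def\mB{\mathcal B}
\def\err{\mathrm{err}}\def\Var{\mathrm{Var}}\def\osc{\mathrm{osc}}
\def\wh{\widehat}\def\ol{\overline}\def\ul{\underline}

\title{Concentration of the Restoration Error of Total Variation Minimization for Data Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for total variation (TV) completion from random entries bound the error from above when the data are regular. We ask whether, for arbitrary data, the error depends on which entries happened to be drawn. The answer depends on the dimension. For every bounded image and every fixed sampling density, the largest and the smallest error among all minimizers concentrate around their means at a polynomial rate. In dimension three and higher this fails at all small densities: there are data for which every minimizer has mean square error above $0.3$ on a third of the sampling sets and below $0.2$ on a fifth of them, however large the grid. As an application, we show that for $N\times N$ images the density at which concentration sets in lies between the orders $(\log N)^{-2}$ and $(\log N)^{-2/3}$.
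\end{abstract}

\noindent\emph{Keywords:} total variation, missing data restoration, random sampling, concentration, minimum cut, random field Ising model

\section{Introduction}

Total variation (TV) minimization is a standard way to fill in the missing entries of signals, images and videos. We study it in the random sampling model of Cai, Choi and Wei \cite{CCW}. Let $\Om=\{0,\dots,N-1\}^d$ with $N\ge2$, and let $f\in[0,M]^\Om$ be fixed. A set $\La$ is drawn uniformly from the $m$-subsets of $\Om$, where $m\geq1$, and $\rho=m/|\Om|$ is the sampling density. The data are restored by solving
\begin{equation}\label{TV}
\min_u\ \|\nabla u\|_1=\sum_{\{x,y\}}|u[x]-u[y]|\qquad\text{subject to}\quad u=f\ \text{ on }\La,
\end{equation}
where the sum runs over the nearest neighbor edges of $\Om$. Let $\mS^\La$ be the set of solutions. It lies in $[0,M]^\Om$, since truncation would otherwise lower the objective. Solutions are rarely unique, so we consider both the worst and the best error,
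\[
\err^+(\La)=\max_{u\in\mS^\La}\frac{\|u-f\|_{\ell_2(\Om)}^2}{|\Om|},\qquad
\err^-(\La)=\min_{u\in\mS^\La}\frac{\|u-f\|_{\ell_2(\Om)}^2}{|\Om|}.
\]

By \cite[Theorem 2.5]{CCW}, these errors tend to zero for fixed $\rho$ if $\|\nabla f\|_1=O(|\Om|^b)$ with $b<1$. Data with texture or grain at the scale of a pixel have $b=1$, and then the error need not be small. One still expects it to be \emph{reproducible}, that is, essentially determined by $f$ and $\rho$. This is taken for granted whenever the quality of a restoration is reported for one random mask. We ask whether it is true.

For $d=2$ we show that it is, without any regularity of $f$. With probability at least $1-|\Om|^{-1}$,
\begin{equation}\label{Goal}
\big|\err^\pm(\La)-\E\,\err^\pm(\La)\big|\le CM^2|\Om|^{-c\rho^{3/2}},
\end{equation}
where $c,C>0$ are absolute constants. For $d\ge3$ and small $\rho$ we show that it is not: the error can fluctuate by a constant on arbitrarily large grids.

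In the literature, the analyses of completion in \cite{CCW,CSY} give upper bounds through covering numbers, and they give no information when $b=1$. Concentration of the error is known for least squares under convex constraints or penalties \cite{Cha14,GW}, which includes TV denoising. It rests on the strong convexity of the loss, which \eqref{TV} lacks. Closer to our problem is the random field Ising model, because the level sets of TV minimizers are minimum cuts \cite{CD}. Imry and Ma \cite{IM} predicted that a weak random field destroys long range order in dimension two but not above. The planar statement is due to Aizenman and Wehr \cite{AW}. For Gaussian fields it was quantified in \cite{Cha18}, then with a power law in \cite{AP}, and finally with exponential decay in \cite{AHP,DX}. Order for $d\geq3$ was proved in \cite{BK,Imb}, and Ding and Zhuang \cite{DZ} gave a short proof based on the coarse graining of \cite{FFS}.

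These theorems do not cover \eqref{TV}. The image $f$ is arbitrary, so there is no translation invariance or sign symmetry, and the only randomness is one bit per pixel. Moreover, a Gaussian field has a unique ground state, whereas ties in \eqref{TV} change the error by a constant (Example \ref{Ex}). Our planar proof takes from \cite{AP,AW} the energy difference between extreme boundary values and a surface tension estimate, and it adds two arguments. The first integrates this energy difference over the level sets of a logarithmic potential of the samples. It gives a power law whose exponent is proportional to the variance of the disorder, while the exponent in \cite{AP} is exponentially small in the inverse variance. The second shows that ties do not transmit information over long distances. For $d\ge3$ we adapt the method of \cite{DZ,FFS}, and then remove the ties and the randomness of the data.

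Section \ref{S2} establishes \eqref{Goal}, and Section \ref{S3} shows its failure in higher dimensions. Section \ref{S4} applies both results to sparsely sampled images. The longer proofs are collected in Section \ref{S5}, and Section \ref{S6} lists open problems. The letters $c,C$ denote positive constants that depend at most on $d$ and may change between occurrences.

\section{Concentration of the error in two dimensions}\label{S2}

We compare $\mS^\La$ with a product of local solution sets. For a finite $V\subset\Z^d$, let $H_V(u)$ be the sum of $|u[x]-u[y]|$ over the edges of $\Z^d$ with at least one endpoint in $V$. Writing $\wedge$ and $\vee$ for the entrywise minimum and maximum, we have, edge by edge,
\begin{equation}\label{Sub}
H_V(u\wedge v)+H_V(u\vee v)\le H_V(u)+H_V(v).
\end{equation}
Given boundary values $\tau\in[0,M]^{\Z^d}$, minimize $H_V$ over all $[0,M]$-valued $u$ with $u=\tau$ outside $V$ and $u=f$ on $\La\cap V$. Let $\mS_V^\tau$ be the set of minimizers, restricted to $V$. By \eqref{Sub},
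\begin{equation}\label{Comp}
\tau\le\tau',\quad u\in\mS_V^\tau,\quad v\in\mS_V^{\tau'}\quad\Longrightarrow\quad u\wedge v\in\mS_V^\tau,\quad u\vee v\in\mS_V^{\tau'}.
\end{equation}
Hence the compact set $\mS_V^\tau$ has a least element $\ul u^\tau$ and a greatest element $\ol u^\tau$, and both are nondecreasing in $\tau$. The effect of the boundary is measured by
\[
\Delta_V=\|\ol u^M-\ol u^0\|_{\ell_1(V)}+\|\ul u^M-\ul u^0\|_{\ell_1(V)},
\]
which depends on $\La$ only through $\La\cap V$.

\begin{lemma}\label{Product}
Let $\mathcal R$ be a family of disjoint subsets of $\Om$, none of which has a neighbor outside $\Om$. For every $u\in\mS^\La$ there are $v_R\in\mS_R^0$ with
\begin{equation}\label{Close}
\|u-v_R\|_{\ell_1(R)}\le\Delta_R\qquad\text{for all }R\in\mathcal R.
\end{equation}
Conversely, for every choice of $v_R\in\mS^0_R$ there is $u\in\mS^\La$ satisfying \eqref{Close}.
\end{lemma}

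\begin{proof}
Let $\tau,\tau'$ be arbitrary and $u\in\mS_R^\tau$. Two applications of \eqref{Comp} show that $v=(u\vee\ul u^M)\wedge\ol u^{\tau'}$ belongs to $\mS_R^{\tau'}$. Since $\ul u^0\le u\le\ol u^M$ and $\ol u^{\tau'}\ge\ol u^0$,
\[
-(\ol u^M-\ol u^0)\le v-u\le\ul u^M-\ul u^0.
\]
Thus each element of $\mS_R^\tau$ is within $\Delta_R$ of $\mS_R^{\tau'}$. A solution of \eqref{TV} solves the local problem with its own boundary values, which gives the first claim. For the second, start from any solution and visit the sets $R$ in turn. On each one, substitute a local solution for the current boundary values that is within $\Delta_R$ of $v_R$. Every substitution preserves optimality.
\end{proof}

The main estimate says that $\Delta_R$ is small compared with $|R|$, uniformly in the image. Its proof occupies Sections \ref{S51} and \ref{S52}.

\begin{theorem}\label{Local}
Let $d=2$, and let $R$ be a square whose side $L$ is a power of two. If the sites are sampled independently with probability $\rho\in(0,1]$, then for every $f\in[0,M]^R$,
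\[
\E\Delta_R\le CML^{2-c\rho^{3/2}}.
\]
\end{theorem}

\begin{theorem}\label{Main}
Let $d=2$. For all $N$, $m$ and $f\in[0,M]^\Om$, the inequality \eqref{Goal} holds for both signs with probability at least $1-|\Om|^{-1}$.
\end{theorem}

\begin{proof}
Let $L$ be the power of two with $\sqrt N/2<L\le\sqrt N$. Tile $\Z^2$ by squares of side $L$, and let $\mathcal R$ consist of those that lie in $\Om$ together with their neighbors. They miss at most $4LN$ sites. Let $X_R^+$ and $X_R^-$ be the maximum and minimum of $\|v-f\|^2_{\ell_2(R)}$ over $v\in\mS_R^0$. The squared error at a site is $2M$-Lipschitz, so Lemma \ref{Product} gives
\[
\Big||\Om|\,\err^\pm(\La)-\sum_RX_R^\pm\Big|\le2M\sum_R\Delta_R+4LNM^2.
\]

Suppose first that the sites are sampled independently with probability $\rho$. Each of the sums $\sum X_R^+$, $\sum X_R^-$ and $\sum M\Delta_R$ has at most $N^2/L^2$ independent terms in $[0,2M^2L^2]$. By Hoeffding's inequality, all three are within $tM^2|\Om|$ of their means except with probability $6\exp(-t^2N/2)$.

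Conditioning on $|\La|=m$ yields the uniform model. This event has probability at least $(|\Om|+1)^{-1}$, because $m$ is the mode of $|\La|$. Take $t=C(\ln N/N)^{1/2}$ and apply Theorem \ref{Local}. With probability at least $1-|\Om|^{-1}$, each of $\err^\pm(\La)$ is then within $CM^2|\Om|^{-c\rho^{3/2}}$ of a deterministic number in $[0,M^2]$. Since $0\le\err^\pm\le M^2$, the same holds for $\E\,\err^\pm(\La)$ after enlarging $C$.
\end{proof}

The two errors concentrate, but not necessarily around the same value.

\begin{example}\label{Ex}
Let $f[x]=x_1\bmod2$. Consider an unsampled interior pixel whose four neighbors are sampled. Two neighbors equal $0$ and two equal $1$, so its value in a solution can be changed to any number in $[0,1]$. Such pixels are pairwise nonadjacent. Hence $\E(\err^+-\err^-)\ge(1-\rho)\rho^4-o(1)$ as $N\to\infty$.
\end{example}

\begin{remark}\label{Dense}
In any dimension, the local problem on a cube $R$ splits over the components of $R\setminus\La$, and only those touching the boundary depend on $\tau$. If $(2d-1)(1-\rho)<1$, counting self-avoiding paths from the boundary gives $\E\Delta_R\le C(d,\rho)ML^{d-1}$, and the proof of Theorem \ref{Main} yields concentration. This settles $d=1$, as well as dense sampling in all dimensions.
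\end{remark}

\section{Failure of concentration in higher dimensions}\label{S3}

In this section $M=1$, $d\ge2$, and we work in the regime
\begin{equation}\label{Regime}
N=2^J,\qquad m\ge m_0,\qquad \rho\le\begin{cases}\rho_0,&d\ge3,\\ \rho_0J^{-2},&d=2.\end{cases}
\end{equation}
For $d\geq3$ this allows a fixed density on arbitrarily large grids. We first show that a random binary texture is restored as almost all black or almost all white. The proof is given in Section \ref{S53}.

\begin{theorem}\label{Phases}
Let $0<\eps<1/2$. Let the entries of $f$ be independent fair bits, independent of $\La$. For $i=0,1$, let $\mA_i(f)$ be the event that $\|u-i\|_{\ell_1(\Om)}\le\eps|\Om|$ for every $u\in\mS^\La$. There are $\rho_0>0$ and $m_0$, depending only on $d$ and $\eps$, such that under \eqref{Regime},
\[
\PP(\mA_0\mid\La)=\PP(\mA_1\mid\La)\qquad\text{and}\qquad\PP(\mA_i)\ge\tfrac12-\eps.
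\]
\end{theorem}

Our question concerns fixed data. The next lemma shows that the choice between black and white is made by the sampling set, and hardly at all by $f$.

\begin{lemma}\label{Quenched}
Let $\omega=(\omega_x)_{x\in\Om}$ have independent entries and be independent of $\La$. If an event $\mA$ is determined by $\La$ and $\omega|_\La$, then $\Var\big(\PP(\mA\mid\omega)\big)\le\rho$.
\end{lemma}

\begin{proof}
For fixed $\La$, write the orthogonal Hoeffding decomposition $1_\mA=\sum_{S}h_{\La,S}(\omega)$, in which $h_{\La,S}=0$ unless $S\subseteq\La$. The $S$-component of $\PP(\mA\mid\omega)$ is $\E_\La h_{\La,S}$. For $S\neq\emptyset$, the Cauchy--Schwarz inequality bounds its squared norm by $\PP(S\subseteq\La)\,\E_\La\|h_{\La,S}\|_2^2\le\rho\,\E_\La\|h_{\La,S}\|_2^2$. Now sum over $S$.
\end{proof}

\begin{theorem}\label{Fail}
Let $\delta>0$, and draw the entries of $f$ independently from $\{0,\frac12,1\}$ with probabilities $\frac12,\frac14,\frac14$. There are $\rho_0>0$ and $m_0$, depending only on $d$ and $\delta$, such that under \eqref{Regime} the data $f$ have the following property with probability at least $1-\delta$. When $f$ is held fixed and only $\La$ is random,
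\begin{equation}\label{TwoValues}
\PP\{\err^-(\La)\ge0.3\}\ge\tfrac13\qquad\text{and}\qquad\PP\{\err^+(\La)\le0.2\}\ge\tfrac15.
\end{equation}
\end{theorem}

\begin{proof}
Write $f=(f'+f'f'')/2$, where $f'$ and $f''$ are independent arrays of fair bits. Given a solution $u$ for $f$, put $u'=2u\wedge1$ and $u''=(2u-1)\vee0$. These interpolate $f'$ and $f'f''$, and
\[
2u=u'+u'',\qquad u''\le u',\qquad2\|\nabla u\|_1=\|\nabla u'\|_1+\|\nabla u''\|_1.
\]
The average of any interpolants of $f'$ and $f'f''$ interpolates $f$. Hence $u'$ is a solution for $f'$, and $u''$ is a solution for $f'f''$. Since $f'f''\le f''$, the inequality \eqref{Sub} shows that $u''$ lies below some solution for $f''$.

Apply Theorem \ref{Phases} with $\eps=10^{-3}$. On $\mA_0(f')$, every solution satisfies $\|u\|_{\ell_1}\le\eps|\Om|$. On $\mA_1(f')\cap\mA_0(f'')$, every solution satisfies $\|u-\frac12\|_{\ell_1}\le\eps|\Om|$. The first event has probability at least $0.499$, and the second has probability $\E[\PP(\mA_0\mid\La)^2]\ge0.499^2$.

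Take $\rho_0$ small and $m_0$ large. By Lemma \ref{Quenched} and Chebyshev's inequality, the following hold with probability at least $1-\delta$ over $(f',f'')$. The two events have conditional probabilities at least $1/3$ and $1/5$. The averages of $f^2$ and $(f-\frac12)^2$ over $\Om$ are within $0.01$ of their expectations $5/16$ and $3/16$. On the respective events, the error of every solution is within $2\eps$ of these averages, which gives \eqref{TwoValues}.
\end{proof}

\section{Application to sparsely sampled images}\label{S4}

The constants above do not depend on $\rho$, so the density may decrease with the resolution. This locates the density needed for a reproducible error, up to the power of a logarithm.

\begin{theorem}\label{Threshold}
Let $d=2$, $N=2^J$ and $m=m_J\to\infty$. Put $v_J^\pm=\sup_{f\in[0,1]^\Om}\Var(\err^\pm(\La))$.
\begin{enumerate}
\item If $\rho J^{2/3}\to\infty$, then $v_J^\pm\to0$.
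\item There is an absolute $\rho_0>0$ such that $\rho\le\rho_0J^{-2}$ implies $v_J^\pm\ge1/1500$ for all large $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $|\Om|^{-c\rho^{3/2}}=4^{-cJ\rho^{3/2}}\to0$, and Theorem \ref{Main} applies. In the second, take $f$ satisfying \eqref{TwoValues}. For independent copies $X,X'$ of $\err^\pm(\La)$, we have $\Var X=\frac12\E(X-X')^2\ge\frac13\cdot\frac15\cdot0.1^2$.
\end{proof}

In particular, the exponent in \eqref{Goal} cannot be replaced by a constant independent of $\rho$ while $C$ remains absolute.

\section{Technical proofs}\label{S5}

Sections \ref{S51} and \ref{S52} concern $d=2$ and independent sampling. We write $|x|$ for the maximum norm of a site.

\subsection{Decay of the influence of one sample}\label{S51}

A \emph{pattern} is an array $\pi\in\{0,*,1\}^{\Z^2}$, ordered by $0<*<1$. Sites with $\pi[x]=*$ are \emph{free}, and the others are \emph{pinned}. For finite $V$ and binary $\tau$, let $\mE_V^\tau(\pi)$ be the minimum of $H_V(\sigma)$ over binary $\sigma$ that equal $\tau$ outside $V$ and \emph{respect} $\pi$, meaning that they agree with $\pi$ at the pinned sites of $V$. We call the optimal $\sigma$ the $(\tau,\pi)$-minimizers.

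Suppose that $\pi\le\pi'$, that one array respects $\pi$, and that another respects $\pi'$. Then their minimum respects $\pi$ and their maximum respects $\pi'$. By \eqref{Sub}, least and greatest minimizers therefore exist and are nondecreasing in $(\tau,\pi)$. Following \cite{AW}, define
\[
F_V(\pi)=\mE_V^0(\pi)-\mE_V^1(\pi).
\]

\begin{lemma}\label{Mono}
Let $\pi\le\pi'$ agree outside $V$, and put $I_U^\tau=\mE_U^\tau(\pi')-\mE_U^\tau(\pi)$. For every finite $U\supseteq V$ and every $\tau$, we have $I_V^1\le I_U^\tau\le I_V^0$. Consequently,
\[
0\le F_U(\pi')-F_U(\pi)\le F_V(\pi')-F_V(\pi).
\]
\end{lemma}

\begin{proof}
For $\tau\le\tau'$, apply \eqref{Sub} to a $(\tau,\pi')$-minimizer and a $(\tau',\pi)$-minimizer on $U$. This gives $I_U^{\tau'}\le I_U^\tau$, also when $U=V$. Next, compute $\mE_U^\tau(\pi)$ and $\mE_U^\tau(\pi')$ by first fixing the values on $U\setminus V$ and then minimizing on $V$. For each choice of these values, the two results differ by a number in $[I_V^1,I_V^0]$. So do their minima. Finally, $F_U(\pi')-F_U(\pi)=I_U^0-I_U^1$.
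\end{proof}

Fix labels $f\in\{0,1\}^{\Z^2}$ and a set $P\subseteq\Z^2$, and let $\xi_x$ be independent Bernoulli variables of mean $\rho$. The \emph{random pattern} of $(f,P)$ equals $f[x]$ if $x\in P$ or $\xi_x=1$, and equals $*$ otherwise. For $y\in V\setminus P$, put $s_y=2f[y]-1$ and
\[
\gamma_y(V)=s_y\big(F_V|_{\xi_y=1}-F_V|_{\xi_y=0}\big).
\]
This does not depend on $\xi_y$. By Lemma \ref{Mono}, it is nonnegative and nonincreasing in $V$.

Pinning a free site raises the optimal value by an integer between $0$ and $4$, which we call the \emph{cost}. The cost is zero exactly when some minimizer already has the prescribed value. Thus $\gamma_y(V)$ is the absolute difference between the costs of pinning $y$ to $f[y]$ under the boundary values $0$ and $1$. For a square $B$ of side $L$, let
\[
a(L)=\sup_{f,P}\frac1{L^2}\,\E\sum_{y\in B\setminus P}\gamma_y(B).
\]
Then $a(L)\le4$, and $a(qL)\le a(L)$ for all integers $q\geq1$.

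The next lemma is a version of the surface tension bound \cite[Theorem 3.1]{AP} that allows ties. Call a site $x$ \emph{exposed} in a square if, on that square, all $(1,\pi)$-minimizers equal $1$ at $x$ and all $(0,\pi)$-minimizers equal $0$ at $x$.

\begin{lemma}\label{Screen}
Let $Q$ be a square of side $\ell$, and let $\wh Q$ be the union of $Q$ and the eight surrounding squares of side $\ell$. Let $D(\pi)$ be the total number of exposed sites in these eight squares. If $\pi\le\pi'$ agree outside $Q$, then
\[
F_{\wh Q}(\pi')-F_{\wh Q}(\pi)\le4D(\pi)/\ell.
\]
For every random pattern, $\E D\le8\ell^2a(\ell)$.
\end{lemma}

\begin{proof}
On $\wh Q$, let $\sigma$ be the least $(1,\pi')$-minimizer and $\sigma'$ the greatest $(0,\pi)$-minimizer. On a surrounding square, $\sigma$ is the least minimizer for its own boundary values, so it lies below the least minimizer for the boundary value $1$. The symmetric statement holds for $\sigma'$. Hence every $x\in\wh Q\setminus Q$ with $\sigma[x]>\sigma'[x]$ is exposed. Choose $1\le k\le\ell$ such that at most $D/\ell$ of these sites are at distance exactly $k$ from $Q$.

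On the square $W$ of sites within distance $k$ of $Q$, replace $\sigma$ by $\sigma\wedge\sigma'$ and $\sigma'$ by $\sigma\vee\sigma'$. The results are admissible for $(1,\pi)$ and $(0,\pi')$. By \eqref{Sub}, their total energy can increase only on edges leaving $W$ from a site where $\sigma>\sigma'$. There are at most $2D/\ell$ such edges, and each adds at most $2$. This proves the first claim. An exposed site is free, and its $\gamma$ in its own square is at least $1$ whatever its label. This proves the second.
\end{proof}

\begin{proposition}\label{Decay}
There is an absolute $c_1\in(0,1)$ such that $a(L)\le8L^{-c_1\rho}$ whenever $\rho\le1/2$ and $L$ is a power of two.
\end{proposition}

\begin{proof}
Let $L=q\ell$, where $q,\ell$ are integers and $K=\ln(q/3)$ satisfies $\rho K\ge1$. We will show that
\begin{equation}\label{Rec}
a(q\ell)\le\Big(\frac C{\sqrt{\rho K}}+\frac8q\Big)a(\ell).
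\end{equation}
The factor is at most $1/2$ for some power of two $q$ with $\ln q\le C/\rho$. Then $a(q^j)\le4\cdot2^{-j}$, and the proposition follows by monotonicity.

Fix $(f,P)$, its random pattern $\pi$, and a square $B$ of side $L$. Divide $B$ into tiles of side $\ell$, add one ring of tiles around $B$, and list all the tiles as $Q_1,\dots,Q_n$. Call $Q_i$ \emph{inner} if $\wh Q_i\subseteq B$, and \emph{outer} otherwise. There are $8q$ outer tiles. Let $Y$ consist of the sites of $B\setminus P$ that belong to no $\wh Q_i$ with $Q_i$ outer.

\emph{Step 1: a random potential.} The following test function is in the spirit of the lower bound for planar optimal matching \cite{AKT}. For $x\in B$ and $\zeta\in\{0,1\}^Y$, put
\[
\theta_y[x]=\ln\frac L{\max(|x-y|,3\ell)},\qquad\psi_\zeta=\sum_{y\in Y}s_y(\zeta_y-\rho)\theta_y.
\]
Then $0\le\theta_y\le K=\theta_y[y]$, and $\theta_y$ is constant on $\wh Q_i$ whenever $y\in\wh Q_i$. For adjacent $x,x'$, the differences $\theta_y[x]-\theta_y[x']$ have modulus at most $1$, and their squares sum to at most $\sum_{j=3\ell}^L16/j\le CK$. Hence
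\[
\E|\psi_\xi[x]-\psi_\xi[x']|^4\le C(\rho K)^2+C\rho K\le C(\rho K)^2.
\]
On a square $R$ of side $s$, Morrey's inequality for the bilinear interpolant gives $\osc_R\psi\le Cs^{1/2}\|\nabla\psi\|_{\ell_4(R)}$, where $\osc$ is the maximum minus the minimum. Also $\E\psi_\xi[x]^2\le\rho\sum_y\theta_y[x]^2\le C\rho L^2$. Therefore, for inner tiles $Q_i$ and for $B$,
\begin{equation}\label{Osc}
\E\,\osc_{\wh Q_i}\psi_\xi\le C\ell\sqrt{\rho K},\qquad\E\max_B|\psi_\xi|\le CL\sqrt{\rho K}.
\end{equation}

Fix $T>\max_{\zeta,x}|\psi_\zeta[x]|$, let $V_t(\psi)=\{x\in B:\psi[x]>t\}$, and define
\[
\Phi(\xi,\zeta)=\int_{-T}^TF_{V_t(\psi_\zeta)}(\pi)\,dt,\qquad\Theta=\E\Phi(\xi,\xi)-\E\Phi(\xi,\xi').
\]
Here $\pi$ is generated by $\xi$, and $\xi'$ is an independent copy of $\xi$. We estimate $\Theta$ from both sides.

\emph{Step 2: the lower bound.} Change the second argument from $\xi'$ to $\xi$ one coordinate $y\in Y$ at a time. Conditionally on all other coordinates, the change in expectation is
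\[
\rho(1-\rho)(\Phi_{11}-\Phi_{01}-\Phi_{10}+\Phi_{00}),
\]
where the subscripts are the values of $(\xi_y,\zeta_y)$. Since $F_V$ does not depend on $\xi_y$ for $y\notin V$,
\[
\Phi|_{\xi_y=1}-\Phi|_{\xi_y=0}=s_y\Gamma(\psi_\zeta),\qquad\Gamma(\psi)=\int_{-T}^{\psi[y]}\gamma_y(V_t(\psi))\,dt.
\]
Changing $\zeta_y$ from $0$ to $1$ adds $s_y\theta_y$ to $\psi_\zeta$. For either sign of $s_y$, the mixed difference thus equals $\Gamma(\psi+\theta_y)-\Gamma(\psi)$, where $\psi$ is the smaller of the two potentials. Now $V_t(\psi+\theta_y)\subseteq V_{t-K}(\psi)$ and $\gamma_y$ is nonincreasing, so
\[
\Gamma(\psi+\theta_y)\ge\int_{-T}^{\psi[y]+K}\gamma_y(V_{t-K}(\psi))\,dt=\Gamma(\psi)+K\gamma_y(B).
\]
Summing over $y$ gives
\begin{equation}\label{Lower}
\Theta\ge\frac{\rho K}2\,\E\sum_{y\in Y}\gamma_y(B).
\end{equation}

\emph{Step 3: localization.} Let $\tau_i$ be the indicator of $Q_1\cup\dots\cup Q_i$, with $\tau_0=0$. For $V\subseteq B$,
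\[
F_V(\pi)=\sum_{i=1}^nG_i(V),\qquad G_i(V)=\mE_V^{\tau_{i-1}}(\pi)-\mE_V^{\tau_i}(\pi).
\]
Note that $G_i(V)=0$ if $\wh Q_i\subseteq V$ or $\wh Q_i\cap V=\emptyset$.

Let $\pi_i$ equal $\pi$ on $V$ and $\tau_i$ outside $V$. Then $\pi_{i-1}\le\pi_i$, and they agree outside $Q_i$. Let $U$ be a square containing every $\wh Q_i$. The value $\mE_U^0(\pi_i)$ equals $\mE_V^{\tau_i}(\pi)$ plus the number of edges cut by $\tau_i$ that do not meet $V$. Hence $G_i(V)=\kappa_i(V)-I_U^0$, where $I$ refers to the pair $\pi_{i-1}\le\pi_i$, and $\kappa_i(V)$ is determined by $V\cap\wh Q_i$. Put $G_i^{\rm loc}(V)=\kappa_i(V)-I^0_{\wh Q_i}$. Lemmas \ref{Mono} and \ref{Screen}, with $Q=Q_i$, give
\begin{equation}\label{Loc}
|G_i(V)-G_i^{\rm loc}(V)|\le R_i(V):=4D(\pi_i)/\ell,\qquad\E R_i(V)\le32\ell a(\ell).
\end{equation}
The last bound holds for each deterministic $V$, because $\pi_i$ is then a random pattern with $P\cup V^c$ in place of $P$. Both $G_i^{\rm loc}(V)$ and $R_i(V)$ depend only on $V\cap\wh Q_i$ and $\xi|_{\wh Q_i}$.

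\emph{Step 4: the upper bound.} We compare the expectations of $\int_{-T}^TG_i(V_t(\psi))\,dt$ for $\psi=\psi_\xi$ and for $\psi=\psi_{\xi'}$.

If $Q_i$ is inner, only the levels between $\min_{\wh Q_i}\psi$ and $\max_{\wh Q_i}\psi$ contribute. Over this interval, the integrals of $G_i^{\rm loc}$ and $R_i$ are functions of $\xi|_{\wh Q_i}$ and $(\psi-\min_{\wh Q_i}\psi)|_{\wh Q_i}$. For both choices of $\psi$, the latter array has the same law and is independent of $\xi|_{\wh Q_i}$, because $\theta_y$ is constant on $\wh Q_i$ for $y\in\wh Q_i$. So the contributions of $G_i^{\rm loc}$ cancel. By \eqref{Osc} and \eqref{Loc}, the tile contributes at most $C\ell^2a(\ell)\sqrt{\rho K}$ to $\Theta$.

If $Q_i$ is outer, then $\psi$ itself is independent of $\xi|_{\wh Q_i}$, by the choice of $Y$. With $\mu=\max_B|\psi|$, the integral equals
\[
TG_i(B)-\mu G_i(B)+\int_{-\mu}^\mu G_i(V_t(\psi))\,dt.
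\]
The first term does not involve $\psi$. In the other two we replace $G_i$ by $G_i^{\rm loc}$, after which the expectations for the two choices of $\psi$ agree. By \eqref{Osc} and \eqref{Loc}, the tile contributes at most $C\ell La(\ell)\sqrt{\rho K}$.

Adding all the tiles gives $\Theta\le CL^2a(\ell)\sqrt{\rho K}$. The sites of $B\setminus(P\cup Y)$ lie in at most $8q$ tiles, so they contribute at most $8q\ell^2a(\ell)$ to $\E\sum_y\gamma_y(B)$. Together with \eqref{Lower}, this proves \eqref{Rec}.
\end{proof}

\subsection{Proof of Theorem \ref{Local}}\label{S52}

Proposition \ref{Decay} does not yet control the solution set. A site with label $0$ can be tied under one boundary value and forced to $0$ under the other, and then $\gamma_y=0$. We show that such a tie forces a long path of unsampled sites, any one of which would break it if sampled. We then perturb the density at a rate inverse to the distance, a device familiar from \cite{MS} and from fluctuation lower bounds \cite{Cha19}.

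\begin{proposition}\label{Ties}
Let $\rho\le1/2$, and let $B$ be a square whose side $L$ is a power of two. For any random pattern, the greatest minimizers $\ol\sigma^0,\ol\sigma^1$ on $B$ with boundary values $0,1$ satisfy
\[
\E\|\ol\sigma^1-\ol\sigma^0\|_{\ell_1(B)}\le CL^{2-c\rho^{3/2}}.
\]
The same holds for the least minimizers.
\end{proposition}

\begin{proof}
The last statement follows by exchanging $0$ and $1$. Fix an integer $r\ge1$ and a site $x$ with $W=\{y:|y-x|\le r\}\subseteq B$. Put
\[
G=\ol\sigma^1[x]-\ol\sigma^0[x]\in\{0,1\},\qquad W_0=\{y\in W\setminus P:y\ne x,\ f[y]=0\}.
\]
Let $\mB_x$ be the event that $\gamma_y(B)\ge1$ for some $y\in W\setminus P$. For $y\in W_0$, let $\partial_yG=G|_{\xi_y=0}-G|_{\xi_y=1}$.

\emph{Claim 1: outside $\mB_x$, we have $\partial_yG\ge0$ for all $y\in W_0$.} Let $\pi\le\pi'$ be the patterns with $\xi_y=1$ and $\xi_y=0$. Suppose that $G(\pi)=1$ and $G(\pi')=0$. Then $x$ is free. Let $\pi_x\le\pi_x'$ be obtained by pinning $x$ to $1$. For $\pi$, this costs nothing under the boundary value $1$, and at least $1$ under the boundary value $0$. For $\pi'$, monotonicity gives $\ol\sigma^1[x]=1$. Hence $\ol\sigma^0[x]=1$ as well, and both costs vanish. By Lemma \ref{Mono},
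\[
F_B(\pi')=F_B(\pi_x')\ge F_B(\pi_x)\ge F_B(\pi)+1.
\]
Thus $\gamma_y(B)\ge1$, which proves the claim.

\emph{Claim 2: outside $\mB_x$, if $G=1$, then for each $1\le k\le r$ there is $y\in W_0$ with $|y-x|=k$ and $\partial_yG=1$.} Identify minimizers with subsets of $B$. Let $S$ be the greatest minimizer for the boundary value $0$. Let $A$ be the least minimizer for the boundary value $1$ among those containing $x$. Let $Z$ be the component of $x$ in $A\setminus S$. All sites of $Z$ are free.

Suppose that $Z$ has no neighbor outside $B$. By \eqref{Sub}, $A\cup S$ is a minimizer for the boundary value $1$, so removing $Z$ from it does not lower the energy. The sets $A\cup S$ and $S$ agree at all outer neighbors of $Z$. Therefore adding $Z$ to $S$ does not raise the energy, which contradicts the maximality of $S$. Hence $Z$ contains a site $y$ with $|y-x|=k$ for each $1\le k\le r$.

If $f[y]=1$, the costs of pinning $y$ under the boundary values $1$ and $0$ would be zero and positive, contrary to $\gamma_y(B)=0$. So $f[y]=0$. The cost under the boundary value $0$ is then zero, and since $\gamma_y(B)=0$, so is the cost under the boundary value $1$. After pinning $y$, the minimizers for the boundary value $1$ are thus the old ones that omit $y$. None of them contains $x$, since it would then contain $A$ and hence $y$. This proves the claim.

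Now put $w_y=\rho/(1+\sqrt\rho\,|y-x|)$. For $0\le t\le1$, let $\PP_t$ be the product measure in which $\xi_y$ has mean $\rho-tw_y$ for $y\in W_0$, and mean $\rho$ elsewhere. Let
\[
\lambda=\sum_{k=1}^r\frac\rho{1+k\sqrt\rho}\ge\sqrt\rho\,\ln\frac{r\sqrt\rho}2\ge\sqrt\rho\ln r-1.
\]
We have $\sum_{y\in W_0}w_y\le8r$ and $\lambda\le r$. The two claims therefore give, for every configuration,
\[
\sum_{y\in W_0}w_y\partial_yG\ge\lambda G-9r1_{\mB_x}.
\]
The $\PP_t$-expectation of the left side is $\frac d{dt}\E_tG$. Integrating this differential inequality and using $\E_1G\le1$, we obtain
\[
\E G\le e^{-\lambda}+9r\sup_t\PP_t(\mB_x).
\]
Moreover, since $w_y^2\le\rho/|y-x|^2$,
\[
\E\Big(\frac{d\PP_t}{d\PP}\Big)^2=\prod_{y\in W_0}\Big(1+\frac{t^2w_y^2}{\rho(1-\rho)}\Big)\le\exp\Big(\sum_{k=1}^r\frac{16}k\Big)\le(er)^{16}.
\]
By the Cauchy--Schwarz inequality, $\PP_t(\mB_x)\le(er)^8\PP(\mB_x)^{1/2}$.

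Finally, $\sum_x\PP(\mB_x)\le9r^2L^2a(L)$, and the condition $W\subseteq B$ excludes at most $4rL$ sites. Summing over $x$ gives
\[
L^{-2}\,\E\|\ol\sigma^1-\ol\sigma^0\|_{\ell_1(B)}\le\frac{4r}L+er^{-\sqrt\rho}+Cr^{10}a(L)^{1/2}.
\]
Take $r=\lfloor L^{c_1\rho/40}\rfloor$ and apply Proposition \ref{Decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Local}]
For $\rho>1/2$, the sample is a union of independent samples with densities $1/2$ and $2\rho-1$. Conditioning on the second and including it in $P$ extends Proposition \ref{Ties} to all $\rho$, with a smaller $c$.

Let $f\in[0,M]^R$ and $i\in\{0,1\}$. For $0\le t<M$, let $\pi_t$ be the pattern that pins the sampled sites to $1_{\{f>t\}}$. Every admissible $u$ with boundary value $iM$ satisfies
\begin{equation}\label{Coarea}
H_R(u)=\int_0^MH_R(1_{\{u>t\}})\,dt\ge\int_0^M\mE_R^i(\pi_t)\,dt.
\end{equation}
The integral over $t$ of the greatest $(i,\pi_t)$-minimizers is admissible, and it attains this bound by the triangle inequality. So does the integral of the least ones. Hence almost every level set of a solution is a binary minimizer, and these two integrals are $\ol u^{iM}$ and $\ul u^{iM}$. Integrating Proposition \ref{Ties} over $t$ completes the proof.
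\end{proof}

\subsection{Proof of Theorem \ref{Phases}}\label{S53}

Steps 1--3 adapt \cite{DZ,FFS} to a free boundary and a sparse sample. Step 4 excludes a tie between the two phases. For binary $f$, let $\mE(f)$ be the optimal value of \eqref{TV}. As in \eqref{Coarea}, almost every level set $\{u>t\}$, $0<t<1$, of a solution is a binary solution. The least and greatest solutions are binary and nondecreasing in $f$.

For $A\subseteq\Om$, let $\partial A$ be its edge boundary in $\Om$, and let $f^A$ be $f$ with the bits in $A$ flipped. Put $X_A=\mE(f)-\mE(f^A)$. Call $A$ \emph{simple} if $A$ and $\Om\setminus A$ are connected and $0<|A|\le|\Om|/2$. Call a site $x$ \emph{good} if $X_A<|\partial A|$ for all simple $A\ni x$.

\emph{Step 1: every solution is constant on the good sites.} Otherwise some binary solution $1_S$ separates two good sites. A minimal subset of $\partial S$ separating them has the form $\partial A$, where $A$ is simple and contains one of them. The indicator of $S\triangle A$ interpolates $f^A$, and its boundary is $\partial S\setminus\partial A$. Thus $X_A\ge|\partial A|$, a contradiction.

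\emph{Step 2: increments.} Let $A,A'\subseteq\Om$ and $D=A\triangle A'$. Condition on $\La$ and on $f$ outside $D$. The difference $X_A-X_{A'}$ has mean zero, since flipping $D$ changes its sign. It depends only on the bits in $\La\cap D$, each of which changes it by at most $4d$. The bounded differences inequality gives
\[
\E e^{\lambda(X_A-X_{A'})}\le\E e^{2d^2\lambda^2|\La\cap D|}\le\exp\big(\rho|D|(e^{2d^2\lambda^2}-1)\big).
\]
For the second bound, expand $z^{|\La\cap D|}=\sum_{S\subseteq\La\cap D}(z-1)^{|S|}$ and use $\PP(S\subseteq\La)\le\rho^{|S|}$. Given $\lambda_0>0$, there is $\kappa=\kappa(d,\lambda_0)$ such that the right side is at most $\exp(\kappa\rho|D|\lambda^2)$ for $0\le\lambda\le\lambda_0$. Optimizing Chernoff's bound over this range yields, for $h>0$,
\begin{equation}\label{Tail}
\PP\big\{X_A-X_{A'}>h/\lambda_0+2\sqrt{\kappa\rho|D|h}\big\}\le e^{-h}.
\end{equation}

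\emph{Step 3: most sites are good.} Fix $x$ and $p\ge1$, and consider the simple sets $A\ni x$ with $|\partial A|=p$.

We first find a lattice walk of length at most $Cp$ that starts at $x$ and visits all endpoints of $\partial A$. Join two edges of $\partial A$ if they lie in a common unit square. Then $\partial A$ is connected (cf.\ \cite{Tim}). Indeed, each component meets every unit square, and hence every cycle, in an even number of edges. It is therefore a cut, and since $A$ and its complement are connected, this cut is all of $\partial A$. Next, either $N\le Cp$, or $\partial A$ lies in a cube of side at most $Cp\le N/2$. In the latter case the complement of the cube is connected and has more than $|\Om|/2$ sites, so the cube contains $A$. In both cases $x$ is within $Cp$ of $\partial A$, and traversing a spanning tree of $\partial A$ gives the walk.

For $0\le j\le J$, let $A_j$ be the union of the dyadic cubes of side $2^j$ that have more than half of their sites in $A$. Thus $A_0=A$ and $A_J=\emptyset$. We use the standard isoperimetric inequality: in a box with sides at most $s$, the smaller part of a bipartition has at most $Cs$ times as many sites as there are cut edges. Applied to each cube, it gives
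\[
|A\triangle A_j|\le C2^jp.
\]
Call a pair of adjacent cubes a \emph{face} of $A_j$ if exactly one of them belongs to $A_j$. By the same inequality, the union of such a pair contains at least $c2^{j(d-1)}$ edges of $\partial A$. Hence there are at most $K_j=Cp2^{-j(d-1)}$ faces. Let $j_*$ be the first $j\le J$ with $K_j<1$, or $J$ if there is none. Since $|A|\le|\Om|/2$ excludes $A_j=\Om$, we have $A_{j_*}=\emptyset$. Also $2^{j_*}\le Cp^{1/(d-1)}$.

We now count the possible sets $A_j$ for $j<j_*$. The faces determine $A_j$ up to complementation. List them in the order in which the walk visits them, padded by repetition to length $\lfloor K_j\rfloor$. Record the direction of each face and the index in $\Z^d$ of its lower cube. Starting from the cube of $x$, the successive differences of the indices have total $\ell_1$ norm at most $C(p2^{-j}+K_j)\le C2^{j(d-2)}K_j$. The $\ell_1$ ball of radius $s$ in $\Z^k$ has at most $(2e(1+s/k))^k$ points. Hence the number of possible pairs $(A_j,A_{j+1})$ is at most $\exp(b_j)$, where
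\[
b_j=Cp\,2^{-j(d-1)}\big(1+(d-2)j\big).
\]

Apply \eqref{Tail} to all these pairs with $h=h_j=b_j+\beta\ln(2p)$. The total failure probability, summed over $p$ and $j$, is at most $\sum_pC\ln(2p)(2p)^{-\beta}$. Choose $\beta=\beta(d,\eps)\ge1$ so that this is at most $\eps^2$. Put $\nu=1$ for $d\ge3$ and $\nu=J$ for $d=2$. Then $\sum_{j<j_*}h_j\le C\beta p$, and
\[
\sum_{j<j_*}\sqrt{2^jp\,h_j}\le Cp\sum_{j<J}2^{-j(d-2)/2}\sqrt{1+(d-2)j}+C\sqrt{\beta p\,2^{j_*}\ln(2p)}\le C\sqrt\beta\,\nu p.
\]
Outside the failure event, telescoping gives, for every simple $A\ni x$,
\[
X_A\le C|\partial A|\Big(\frac\beta{\lambda_0}+\nu\sqrt{\kappa\rho\beta}\Big).
\]
Choose $\lambda_0$ large and then $\rho_0$ small. Under \eqref{Regime}, the right side is less than $|\partial A|$. So each site is good with probability at least $1-\eps^2$. By Markov's inequality, at least $(1-\eps)|\Om|$ sites are good with probability at least $1-\eps$.

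\emph{Step 4: the phases are rarely tied.} Suppose that at least $(1-\eps)|\Om|$ sites are good. By Step 1, either $\mA_0$ or $\mA_1$ occurs, or else the least solution is $0$ and the greatest is $1$ on all good sites. Call this last event $\mathcal T$. On $\mathcal T$, no good site is sampled.

Draw $y$ uniformly from $\Om\setminus\La$, and put $\La'=\La\cup\{y\}$. Given $\La'$, the site $y$ is uniform in $\La'$ and independent of $f$. Let $\chi$ indicate that the least solution for $\La'$ has more than $|\Om|/2$ ones. This is a monotone Boolean function of the $m+1$ bits $f|_{\La'}$. The influences of such a function are the first level Fourier coefficients of $2\chi-1$, so they sum to at most $\sqrt{m+1}$ by Parseval's identity. Hence $y$ is pivotal for $\chi$ with probability at most $(m+1)^{-1/2}$.

On $\mathcal T$, the site $y$ is good with conditional probability at least $1/2$. In that case, for either value $i$ of $f[y]$, the solutions for $\La'$ are exactly the solutions for $\La$ with $u[y]=i$. They equal $i$ on all good sites, so $\chi=i$ and $y$ is pivotal. Therefore $\PP(\mathcal T)\le2/\sqrt m\le\eps$ for $m\ge m_0=4/\eps^2$.

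We conclude that $\PP(\mA_0\cup\mA_1)\ge1-2\eps$. For each $\La$, the map $f\mapsto1-f$ exchanges $\mA_0$ and $\mA_1$. This completes the proof. \qed

\section{Conclusion}\label{S6}

The error of TV completion obeys a law of large numbers for every image at every fixed density, while in three or more dimensions it can be decided by the particular sampling set. The planar result follows from an approximation of the entire solution set by a product of local ones.

We do not claim that the rate in \eqref{Goal} is optimal, and Theorem \ref{Threshold} leaves a gap. The correlation length found in \cite{DW} for Gaussian fields suggests that the true threshold is $\rho\asymp(\log N)^{-3/2}$, but we have not proved this. Our arguments also use exact interpolation and the anisotropic seminorm. The model of \cite{CCW} with a positive noise tolerance, and isotropic TV, remain open.

\end{document}
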